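# How many features must a classifier inspect when useful information comes from all of them?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chatterjee and Hall studied two populations whose independent components differ by square-summable shifts $\nu_1\ge\nu_2\ge\dots>0$. They approximated the Bayes rule using the same features for every new observation. We ask how much can be saved if features may be inspected one at a time, in any adaptive order, with optional stopping. We assume equal priors and a common symmetric component density satisfying mild regularity conditions.

The Bayes error can be attained exactly, with a finite expected number of inspections, if and only if the score function is bounded and $\sum_k k\nu_k<\infty$. When $\nu_k\sim ak^{-\alpha}$ we find the least expected number needed for excess error $\epsilon$, with its exact constant whenever it diverges. It is a power of $1/\epsilon$ for $\alpha<3/2$, and of order $\{\log(1/\epsilon)\}^{3/2}$ for $\alpha=3/2$. For $\alpha>3/2$, where we treat normal densities and densities with bounded score, it depends on the tails. Within this family of shifts, and under a weak moment condition, a classifier trained on $n$ observations can match the Bayes rule at a polynomial rate, using $o(\log n)$ features on average, precisely when $\alpha>3/2$.

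KEYWORDS. Bayes rule, feature acquisition, feature selection, large deviations, lower bound, optimal stopping.

SHORT TITLE. Inspecting features.

## 1 Introduction

Suppose the components of a data vector are independent, with density $\phi$ in one population and densities $\phi(\cdot+\nu_k)$ in the other, where $\sum_k\nu_k^2<\infty$. Chatterjee and Hall, referred to below as CH, use this model to describe problems where all features are useful but perfect classification is impossible. They approach the Bayes rule by adjoining features to a list. Their Theorem 5.1 asserts that, for training samples of size $n$, a list of $o(\log n)$ features reproduces the Bayes decision except with polynomially small probability.

If the benchmark is the Bayes rule based on all features, that conclusion needs very rapid decay of the shifts. We show that when $\nu_k\sim ak^{-\alpha}$, a classifier that never inspects more than $q$ features has excess error at least a constant multiple of $q^{1-2\alpha}$. However, most observations can be classified long before the list is exhausted. The natural question is therefore how many features are needed on average.

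We answer it, under conditions (4.1) and (4.2) below, for classifiers that may choose each feature in the light of the values already seen. With $L=\log(1/\epsilon)$, the least expected number of features that gives excess error $\epsilon$ has the following order.

| Decay of shifts | $\phi'/\phi$ bounded (e.g. Student's $t$) | $\phi$ normal |
|---|---|---|
| $1/2<\alpha<3/2$ | $\epsilon^{-(3-2\alpha)/(4\alpha-2)}$ | $\epsilon^{-(3-2\alpha)/(4\alpha-2)}$ |
| $\alpha=3/2$ | $L^{3/2}$ | $L^{3/2}$ |
| $3/2<\alpha<2$ | $L^{2-\alpha}$ | $L^{1/(2\alpha-1)}$ |
| $\alpha=2$ | $\log L$ | $L^{1/3}$ |
| $\alpha>2$ | $1$ | $L^{1/(2\alpha-1)}$ |

A fixed list needs order $\epsilon^{-1/(2\alpha-1)}$ features in every row. For each divergent entry our upper and lower bounds have the same constant. The table also shows how far the conclusion of CH can be carried. With features counted on average, it can be achieved for every $\alpha>3/2$, even when the distributions are unknown, and for no $\alpha\le3/2$, even when they are known.

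Sequential inspection has a long history, beginning with Wald (1947) and, in classification, Fu (1968). The idea of stopping when the remaining data are unlikely to reverse a decision is stochastic curtailment (Lan et al. (1982)); Pelossof and Ying (2012) applied it to linear classifiers. Algorithms for choosing features adaptively include those of Deshpande et al. (2014), Andrade and Okajima (2020) and Blanc et al. (2021). Where these come with guarantees, they compare an algorithm with the optimal strategy, without evaluating the cost of that strategy. Lower bounds based on influences (O'Donnell and Servedio (2007)) involve, in the analogous Boolean problem, the series $\sum_k\nu_k$, and so remain bounded when $\alpha>1$.

The closest asymptotic theory concerns testing the sign of a mean from identically distributed data, where no question of order arises (Chernoff (1961); Lai (1988)). Passage to a Brownian stopping problem, and a change from power to logarithmic behaviour, are familiar there. Indeed, for $\alpha=1$ our limiting problem is Chernoff's. We are not aware of earlier results that determine the optimal cost for infinitely many features of decreasing strength.

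## 2 Bayes rule motivation

### 2.1 The benchmark

Let $Z=(Z_1,Z_2,\dots)$ come from $\Pi_1$ or $\Pi_2$, each with probability $\frac12$. In both populations the components are independent. The density of $Z_k$ is $\phi$ in $\Pi_1$ and $\phi(\cdot+\nu_k)$ in $\Pi_2$. Write $P_1,P_2$ for the two laws and $P$ for their mixture. We take $\phi$ to be symmetric, so that the signs of the shifts are immaterial, and assume throughout that

$$\nu_1\ge\nu_2\ge\dots>0,\qquad \sum_k\nu_k^2<\infty. \tag{2.1}$$

Define

$$\xi_k=\log\frac{\phi(Z_k+\nu_k)}{\phi(Z_k)},\quad S_k=\sum_{j\le k}\xi_j,\quad S=S_\infty,\quad Y_k=S-S_k,\quad \tau_k=\sum_{j>k}\nu_j^2 .$$

We code a decision as $D=-1$ for $\Pi_1$ and $D=1$ for $\Pi_2$. The Bayes rule is $D=\operatorname{sgn}S$.

At each step a *sequential classifier* either inspects a new component of $Z$, or stops and announces $D$. Its choices are measurable functions of the values seen so far and of a random element independent of $Z$, such as a training sample. Let $N$, assumed finite, be the number of components inspected. Let $\mathcal E$ be the error rate minus the Bayes error rate. The quantity of interest is

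$$M(\epsilon)=\inf\{E(N):\mathcal E\le\epsilon\},$$

where the infimum is over all sequential classifiers.

### 2.2 A motivating calculation

The following heuristic explains the two thresholds in the table. After $k$ features have been seen, the remainder $Y_k$ is of size $\tau_k^{1/2}$. The decision is in doubt only if $|S_k|$ is equally small, which has probability of order $\tau_k^{1/2}$. This points to the series $\sum_k\tau_k^{1/2}$, which converges when $\alpha>3/2$.

For certainty, $|S_k|$ must exceed the largest possible value of $Y_k$. If $\phi'/\phi$ is bounded, that value is of order $\sum_{j>k}\nu_j$. This points to $\sum_kk\nu_k$, which converges when $\alpha>2$.

## 3 Methodology

### 3.1 Curtailed Bayes rules

Given thresholds $b_k\ge0$, a starting index $r$ and a horizon $K\le\infty$, inspect $Z_1,Z_2,\dots$ in order. Stop at the first $k\ge r$ for which $|S_k|>b_k$, or at $k=K$, and announce $D=\operatorname{sgn}S_N$. We call this a *curtailed rule*. Suitable thresholds make it asymptotically optimal in the divergent cases of the table with $\alpha\ge3/2$. For $\alpha<3/2$ we follow it by a second stage, computed by backward induction.

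### 3.2 An empirical version

Suppose $\phi$, the shifts and their order are unknown. We observe $n$ training vectors from each population, containing the first $p\ge n$ features in arbitrary order. Split each sample into halves.

From the first halves compute $\hat\nu_k$, the absolute difference between the two sample medians of feature $k$. Put $K=\lfloor n^{1/100}\rfloor$, and let $\hat k_1,\dots,\hat k_K$ index the $K$ largest values of $\hat\nu_k$, in decreasing order.

From the second halves compute kernel estimators $\hat\phi_{1k},\hat\phi_{2k}$ of the marginal densities, using the normal kernel and bandwidth $n^{-1/5}$. Define

$$\hat S_q=\sum_{j\le q}\log\frac{\hat\phi_{2\hat k_j}(Z_{\hat k_j})}{\hat\phi_{1\hat k_j}(Z_{\hat k_j})},\qquad \hat b_q=(\log n)^{3/4}\Big(\sum_{q<j\le K}\hat\nu_{\hat k_j}^2\Big)^{1/2}.$$

Stop at the first $q\ge1$ with $|\hat S_q|>\hat b_q$, or at $q=K$, and announce the sign of $\hat S_q$. The exponents here have not been optimised.

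## 4 Theoretical properties

### 4.1 Regularity conditions

Let $W$ have density $\phi$, and put $s=\phi'/\phi$. We assume that

$$\phi\text{ is symmetric, positive and twice continuously differentiable, and }B=\sup|s'|<\infty; \tag{4.1}$$

$$\text{for some } r\ge1,\ S_r\text{ has a bounded, continuous density under }P_1. \tag{4.2}$$

Condition (4.2) plays the role of assumption (5.9) of CH. Both conditions hold for normal and logistic densities, and for Student's $t$ with at least one degree of freedom. They imply that the density of $S$ under $P$ is continuous, with a value $g_0>0$ at the origin. See Appendix A.1. Write

$$I=E\{s(W)^2\},\qquad s_\infty=\sup|s|,\qquad \Lambda(\theta)=\log E\,e^{\theta s(W)} .$$

### 4.2 When the Bayes error can be attained at finite cost

Our first result places no restriction on the shifts beyond (2.1).

**Theorem 4.1.** *Assume (4.1) and (4.2). The following are equivalent:*

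*(a) some sequential classifier has $\mathcal E=0$ and $E(N)<\infty$;*

*(b) $M(\epsilon)$ is bounded as $\epsilon\to0$;*

*(c) $s_\infty<\infty$ and $\sum_kk\nu_k<\infty$.*

### 4.3 Formulae for the least expected number of features

Now suppose that

$$\nu_k\sim ak^{-\alpha},\quad\text{where } a>0\text{ and }\alpha>\tfrac12, \tag{4.3}$$

and put $\gamma=2\alpha-1$, so that $\tau_k\sim a^2k^{-\gamma}/\gamma$. Let $X$ be a standard Brownian motion, and define

$$v(x,u)=\inf_TE\Big\{\tfrac12|x+X(u)|-\tfrac12|x+X(T)|+(u-T)^{-1/\gamma}-u^{-1/\gamma}\Big\},$$

where $T$ ranges over stopping times with $0\le T<u$. Finally, put

$$V=\sup_{u>0}\int_{-\infty}^{\infty} v(x,u)\,dx,\qquad \beta(y)=\inf_{\theta>0}\frac1\theta\Big\{1+\int_y^\infty\Lambda(\theta z^{-\alpha})\,dz\Big\}.$$

**Theorem 4.2.** *Assume (4.1)–(4.3), let $\epsilon\to0$ and put $L=\log(1/\epsilon)$. The constants below are finite and positive.*

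*(i) If $\alpha<\frac32$, then*
$$M(\epsilon)\sim\frac{2\gamma g_0V}{2+\gamma}\Big(\frac{Ia^2}{\gamma}\Big)^{1/\gamma}\Big\{\frac{(2-\gamma)g_0V}{2(2+\gamma)\epsilon}\Big\}^{(2-\gamma)/(2\gamma)} .$$

*(ii) If $\alpha=\frac32$, then $M(\epsilon)\sim\frac23g_0aI^{1/2}L^{3/2}$.*

*(iii) If $\alpha>\frac32$ and $\phi$ is normal, then $M(\epsilon)\sim(2Ia^2L/\gamma)^{1/\gamma}E|S|^{-2/\gamma}$.*

*(iv) If $\frac32<\alpha<2$ and $s_\infty<\infty$, then $M(\epsilon)\sim2g_0aL^{2-\alpha}\int_0^\infty\beta(y)\,dy$.*

*(v) If $\alpha=2$ and $s_\infty<\infty$, then $M(\epsilon)\sim2g_0as_\infty\log L$.*

*(vi) For every $\alpha$, the least $q$ for which some classifier with $N\le q$ has $\mathcal E\le\epsilon$ is of exact order $\epsilon^{-1/\gamma}$.*

The upper bounds are obtained by inspecting features in decreasing order of $\nu_k$. Thus in cases (i)–(v) the order recommended by CH is asymptotically optimal, even among orders that depend on $Z$. When $\alpha>3/2$ and $\phi$ is non-normal with unbounded score, we have not identified the order of $M(\epsilon)$.

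### 4.4 Polynomial agreement with the Bayes rule, using $o(\log n)$ features on average, is possible if and only if $\alpha>3/2$

As in CH, the benchmark here is $\operatorname{sgn}S_p$, the Bayes rule for $p$ features.

**Theorem 4.3.** *Assume (4.1)–(4.3), that $E|W|^{1/2}<\infty$, and that $n\le p=O(n^{B_1})$ for some $B_1$.*

*(a) If $\alpha>\frac32$, the classifier of section 3.2 satisfies*
$$E(N)=O\{(\log n)^{3/4}\},\qquad P(D\ne\operatorname{sgn}S_p)=O(n^{-1/100}).$$

*(b) If $\alpha\le\frac32$, any classifiers with $P(D\ne\operatorname{sgn}S_p)=O(n^{-\zeta})$ for some $\zeta>0$ satisfy*
$$\liminf_{n\to\infty}E(N)/(\log n)^{3/2}>0.$$

## Appendix A

Below, $C$ and $c$ denote positive constants that do not depend on the classifier. Curtailed rules start at the index $r$ in (4.2).

### A.1. *Preliminaries*

*A change of measure.* By Taylor's theorem,

$$|\log\phi(z+\theta)-\log\phi(z)-\theta s(z)|\le\tfrac12B\theta^2. \tag{A.1}$$

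Since $E\{\phi(W+\theta)/\phi(W)\}=1$, it follows that $\Lambda(\theta)\le B\theta^2/2$.

Let $\rho_k=\int\{\phi(z)\phi(z+\nu_k)\}^{1/2}dz\le1$. Jensen's inequality and (A.1) give $\rho_k\ge\exp(-B\nu_k^2/4)$, so $\rho=\prod_k\rho_k>0$. Let $Q$ be the product measure with marginal densities $\{\phi(z)\phi(z+\nu_k)\}^{1/2}/\rho_k$. The reflection $z\mapsto-z-\nu_k$ preserves the $k$th marginal and reverses the sign of $\xi_k$. Hence the $\xi_k$ are independent and symmetric under $Q$.

Put $\eta_k=\xi_k/\nu_k$ and

$$\Lambda_k(\theta)=\log E_Qe^{\theta\eta_k}=\log\big\{\rho_k^{-1}E_{P_1}e^{(\theta+\nu_k/2)\eta_k}\big\}.$$

By (A.1), $\Lambda_k\to\Lambda$ locally uniformly and $\Lambda_k(\theta)\le C(1+\theta^2)$. So, under $Q$, $\eta_k$ converges to $s(W)$ in distribution and in all moments. Using symmetry as well, we obtain

$$0\le\Lambda_k(\theta)\le C\theta^2,\qquad \Lambda_k(\theta)/\theta^2\to I/2\quad\text{as }k\to\infty,\ \theta\to0. \tag{A.2}$$

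The likelihood ratios of $P_1$ and $P_2$ to $Q$, for the first $k$ components, are $\rho_1\cdots\rho_ke^{\mp S_k/2}$. By (A.2) these martingales are bounded in $L^2(Q)$, so they converge to the full likelihood ratios $\rho e^{\mp S/2}$. The error rate of a classifier is therefore $\frac12\rho E_Qe^{-DS/2}$, and

$$\frac{dP}{dQ}=\rho\cosh(S/2),\qquad \mathcal E=\rho E_Q\sinh\{(-DS)_+/2\}\ge\tfrac12\rho E_Q(-DS)_+ . \tag{A.3}$$

In particular, $\mathcal E\le P(DS<0)$.

*Densities.* Under $P_2$, $S_k$ has the law that $-S_k$ has under $P_1$. So by (4.2) and convolution, the densities of $S_k$ under $P_1$, $P_2$ and $P$ are bounded uniformly in $r\le k\le\infty$.

The density of $S_r$ under $Q$ is even, and is proportional to $e^{x/2}$ times its density under $P_1$. It is therefore continuous and $O(e^{-|x|/2})$, and hence uniformly continuous. By convolution, the $Q$-densities $h_k$ of $S_k$, $k\geq r$, are uniformly bounded and converge uniformly to the continuous density $h_\infty$. With $g_0=\rho h_\infty(0)$ we deduce that

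$$P(|S_k|\le b)\le Cb\quad(r\le k\le\infty),\qquad P(|S_k|\le b)=\{2g_0+o(1)\}b\quad(k\to\infty,\ b\to0). \tag{A.4}$$

The second relation also holds with $k=\infty$.

To see that $g_0>0$, note that $\xi_1$ is a Lipschitz function of $Z_1$ on a compact interval, over which it takes all values in some $[-x_0,x_0]$. So $Q(\xi_1\in A)\ge c|A|$ for intervals $A\subseteq[-x_0,x_0]$. Also $Q(|Y_1|<x_0/2)>0$, because each $\xi_j$ has $0$ in its support and $Y_k\to0$. Thus $Q(|S|\le b)\ge cb$ for small $b$.

*Examples.* Condition (4.1) is immediate for the three families in section 4.1. We check (4.2).

- For normal $\phi$ it holds with $r=1$.
- For logistic $\phi$, with distribution function $F$, we have $\xi_k=\nu_k-2\log\{1+(e^{\nu_k}-1)F(Z_k)\}$. This has a bounded density, so $r=2$ suffices.
- For Student's $t$ with $d\ge1$ degrees of freedom, write $Z_k=d^{1/2}\tan\Theta$. Under $P_1$, $\Theta$ has a bounded density, and $e^{-2\xi_k/(d+1)}$ is a positive, nonconstant sinusoid in $2\Theta$. The density of $\xi_k$ therefore has at worst inverse square-root singularities, and lies in $L^{4/3}$. By Young's inequality, $r=4$ suffices.

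### A.2. *Two lemmas*

**Lemma 1.** *Let $m\ge r$, $b\ge0$ and $0<\delta<1$. Consider a classifier that inspects features in order and announces $\operatorname{sgn}S_N$. The event $\{N\ge m,\ |S_N|\ge b\}$ contributes at most $C_\delta\tau_mQ(|Y_m|>b)^{1-\delta}$ to the expression for $\mathcal E$ in (A.3).*

*Proof.* Put $Y^*=\sup_{k\ge m}|Y_k|$. If $DS<0$ on this event, then $|S|\le Y^*$ and $Y^*>b$. Condition on the components after the $r$th, and use the boundedness of $h_r$. This bounds the contribution by
$$CE_Q\{Y^*\sinh(Y^*/2);\,Y^*>b\}.$$
Lévy's inequality gives $Q(Y^*>y)\le2Q(|Y_m|>y)$, so by (A.2) the variables $Y^*/\tau_m^{1/2}$ are uniformly sub-Gaussian. Hölder's inequality completes the proof. $\square$

The next lemma deals with arbitrary orders of inspection. For a set $U$, write $Y_U=\sum_{j\in U}\xi_j$.

**Lemma 2.** *Let $J$ be a set of indices, $t^2=\sum_{j\in J}\nu_j^2$, $b\ge t>0$ and $0<\delta<1$. Let $k\ge1$, and suppose that*
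$$\Psi=\inf\{E_Q(Y_U-b)_+:U\subseteq J,\ |J\setminus U|\le k\}>0 .$$
*Then every sequential classifier satisfies*
$$P(N>k)\ge P\{|S|\le(1-\delta)b\}-\cosh(b/2)\Big(\frac{2\mathcal E}{\Psi}+\frac{Ct^2}{\delta^2b}\Big).$$

*Proof.* Let $U$ be the set of indices in $J$ not inspected in the first $\min(N,k)$ steps. Let $\mathcal G$ be generated by $U$, the components outside $U$, and the classifier's randomisation. The set $U$ has countably many possible values $U_0$, and the event $U=U_0$ does not depend on the components in $U_0$. Hence, under $Q$ and given $\mathcal G$, the components in $U$ retain their original joint law.

The variable $S'=S-Y_U$ and the event $N\le k$ are $\mathcal G$-measurable, and so is $D$ on that event. If $N\le k$ and $|S'|\le b$, symmetry gives $E_Q\{(-DS)_+\mid\mathcal G\}\ge\Psi$. By (A.3),

$$\rho\,Q(N\le k,\ |S'|\le b)\le2\mathcal E/\Psi. \tag{A.5}$$

Chebyshev's inequality gives $Q(|Y_U|\ge y\mid\mathcal G)\le Ct^2/y^2$. Hence, for $z\ge t$,
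$$Q(|S'|\le z)\le2Q(|S|\le z+Ct)\le Cz.$$
If $|S|\le(1-\delta)b$ and $|S'|>b$, then $|Y_U|\ge\delta|S'|$. The $Q$-probability of this event is therefore at most

$$\frac{Ct^2}{\delta^2}E_Q(|S'|^{-2};|S'|>b)\le\frac{Ct^2}{\delta^2}\int_b^\infty2z^{-3}Q(|S'|\le z)\,dz\le\frac{Ct^2}{\delta^2b}. \tag{A.6}$$

On $\{|S|\le b\}$ we have $dP/dQ\le\rho\cosh(b/2)$. Thus (A.5) and (A.6) bound $P\{N\le k,\ |S|\le(1-\delta)b\}$ by the subtracted term in the lemma. $\square$

### A.3. *Proof of Theorem 4.1*

If (c) holds, use the curtailed rule with $K=\infty$ and $b_k=s_\infty\sum_{j>k}\nu_j$. Since $|Y_k|\le b_k$, it agrees with the Bayes rule. By (A.4), $E(N)\le r+C\sum_kb_k<\infty$. This gives (a), and (a) implies (b).

It remains to show that (b) fails if (c) does. Consider any classifiers with $\mathcal E\to0$. We use Lemma 2 with $\delta=\frac12$.

Suppose $s_\infty=\infty$. By (A.1), each $\xi_j$ is unbounded. Take $b=1$ and $J=\{m,\dots,m+k\}$, so that $\Psi>0$. Letting $\mathcal E\to0$ and then $m\to\infty$ gives $\liminf P(N>k)\ge P(|S|\le\frac12)$ for every $k$. Hence $E(N)\to\infty$.

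Suppose instead that $s_\infty<\infty$ and $\sum_kk\nu_k=\infty$. Call $k=2^i$ *regular* if $\nu_{4k}\ge\nu_k/32$, and put $w_i=4^i\nu_{2^i}$. Then $\sum_iw_i=\infty$. Always $w_{i+2}\le16w_i$, and $w_{i+2}\le w_i/2$ if $2^i$ is not regular. Therefore, for every $l$,
$$\tfrac12\sum_{i\le l}w_i\le w_0+w_1+16\sum_{2^i\ \mathrm{regular}}w_i .$$
So the sum of $k^2\nu_k$ over regular $k$ diverges.

For large regular $k$, take $J=\{k+1,\dots,4k\}$ and $b=\min(1,s_\infty k\nu_k/64)$. For large $j$ the essential supremum of $\eta_j$ exceeds $s_\infty/2$. Each set $U$ in Lemma 2 has at least $2k$ elements, so $\Psi>0$. Also $t^2/b^2\le\max(\tau_k,C/k)\to0$. Thus $\liminf P(N>k)\ge c\min(1,k\nu_k)$ for all large regular $k$. Since $E(N)\ge\sum_{i\ge1}2^{i-1}P(N>2^i)$, again $E(N)\to\infty$. $\square$

### A.4. *Proof of Theorem 4.2(i)*

Here $0<\gamma<2$. In this section $K\to\infty$ is a real scale parameter, and

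$$t^2=Ia^2K^{-\gamma}/\gamma,\qquad\lambda=t/K,\qquad\mathcal L(\lambda)=\inf\{2\mathcal E+\lambda E(N)\}.$$

We first prove that

$$\mathcal L(\lambda)\sim g_0Vt^2. \tag{A.7}$$

Fix $y>0$, and put $u=y^{-\gamma}$, $m=\lfloor yK\rfloor$ and $f(w)=(u-w)^{-1/\gamma}-y$.

The function $v(\cdot,u)$ is nonnegative and Lipschitz. Taking $T=0$ shows that it is integrable. Moreover $v(0,u)>0$. Indeed, $E|X(T)|\le(ET)^{1/2}$ keeps $E|X(u)|-E|X(T)|$ away from zero when $ET$ is small, and $Ef(T)\ge f(ET)$ deals with the remaining case. So $V>0$.

*Step 1: Lower bound.* Work under $Q$, conditionally on $Z_1,\dots,Z_m$ and the classifier's randomisation, and put $x=S_m/t$. Remainder terms in this step are uniform in $x$ and in the classifier.

Let $N'$ be the number of inspected indices exceeding $m$. Let $\Sigma$ be the sum of the corresponding variables $\xi_j/t$, and $A$ the sum of their variances. As in Lemma 2, the uninspected terms with $j>m$ have conditional mean zero. Since $(-DS)_+=\frac12(|S|-DS)$,

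$$t^{-1}E_Q\{(-DS)_++\lambda N\}\ge\tfrac12E_Q|x+Y_m/t|-\tfrac12E_Q|x+\Sigma|+E_Q(N')/K. \tag{A.8}$$

By Lyapunov's theorem and boundedness of second moments, $Y_m/t$ converges to $X(u)$ in the $L^1$ Wasserstein distance. So the first term on the right is $\frac12E|x+X(u)|+o(1)$.

Skorokhod's embedding theorem (Kallenberg (2002), Theorem 14.1) represents a centred variable $\xi$ as $X(\sigma)$, where $\sigma$ is a randomised stopping time with $E\sigma=E\xi^2$ and $E\sigma^2\le4E\xi^4$. Embed each $\xi_j/t$, $j>m$, when the classifier requests it. Then generate $Z_j$ from its conditional law given $\xi_j$, using independent randomisation.

This gives $\Sigma=X(T)$, where $T$ is a stopping time conditionally on all the randomisation. The difference $T-A$ is a stopped martingale, and no index is used twice. Therefore

$$E(T-A)^2\le4\sum_{j>m}E_Q(\xi_j/t)^4=O(K^{-1}).$$

Because the shifts decrease and $\operatorname{var}_Q\eta_j\to I$,

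$$A\le\{I+o(1)\}t^{-2}(\tau_m-\tau_{m+N'})=u-(y+N'/K)^{-\gamma}+o(1).$$

Fix $0<w<u$ and put $T'=\min(T,w)$. The function $f$ is increasing, and is Lipschitz on $[0,w]$. The last two displays therefore give

$$Ef(T')\le E_Q(N')/K+o(1),\qquad E\{X(T)-X(T')\}^2=E(T-w)_+\le u-w+o(1).$$

As $w$ is arbitrary, the right side of (A.8) is at least $v(x,u)-o(1)$.

By (A.3), $2\mathcal E+\lambda E(N)\ge\rho E_Q\{(-DS)_++\lambda N\}$, where the expectation is now unconditional. Integrate the bound just obtained over $|x|\le R$, against the density $th_m(tx)$. Let $K\to\infty$ and then $R\to\infty$, and take the supremum over $y$. We obtain $\liminf\mathcal L(\lambda)/t^2\ge g_0V$.

*Step 2: Upper bound, first stage.* Take $y\le1$ and $0<\kappa<1-\gamma/2$. Inspect features in order. For $r\le k\le m$, stop if
$$|S_k|>b_k=t(k/K)^{-\gamma/2-\kappa}.$$
By (A.4), and since $\lambda=o(t^2)$,

$$\lambda E\min(N,m)\le\lambda\Big(r+C\sum_{1\le k<m}b_k\Big)\le Ct^2y^{1-\gamma/2-\kappa}+o(t^2).$$

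Apply Lemma 1, with $\delta=\frac12$, to each block $2^ir\le k<2^{i+1}r$ with $z_i=2^ir/K\le y$. By (A.2), first-stage stopping in that block contributes at most
$$Ct^2z_i^{-\gamma}\exp(-cz_i^{-2\kappa})\le Ct^2z_i$$
to $\mathcal E$. The sum over blocks is at most $Ct^2y$.

*Step 3: Upper bound, second stage.* If the rule has not stopped by time $m$, then $x=S_m/t$ satisfies $|x|\le R=2y^{-\gamma/2-\kappa}$ for large $K$.

Given $\delta>0$, choose a grid $0=w_0<\dots<w_G<u$ such that restricting $T$ to the grid increases $v(x,u)$ by at most $\delta$, for all $x$. This is possible: first replace $T$ by $\min(T,w_G)$, with $w_G$ close to $u$, and then round up to a fine grid. The restricted value is $\frac12E|x+X(u)|+F_0(x)$, where

$$F_G(x)=f(w_G)-\tfrac12|x|,\qquad F_i(x)=\min\{f(w_i)-\tfrac12|x|,\ EF_{i+1}(x+\Delta_i)\}$$

and $\Delta_i=X(w_{i+1})-X(w_i)$.

Put $k_i=\lfloor K(u-w_i)^{-1/\gamma}\rfloor$, so that $k_0=m$ and $(k_i-m)/K\to f(w_i)$. Run the same recursion with $\Delta_i$ replaced by $(S_{k_{i+1}}-S_{k_i})/t$, under $Q$. All the functions are $\frac12$-Lipschitz, and the increments converge in Wasserstein distance. So the new functions converge uniformly to the $F_i$.

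Stop at the time $k_i$ prescribed by the new recursion, and announce $\operatorname{sgn}S_N$. Conditionally on the first stage,

$$E_Q\{(-DS)_++\lambda(N-m)\}\le t\{v(x,u)+\delta+o(1)\}.$$

In this stage $|S|\le Rt+|Y_m|$ and $\lambda(N-m)=O(t)$. Restoring the hyperbolic functions in (A.3) therefore changes the left side by only $O(t^3)$. Integrating over $|x|\le R$, adding Step 2 and letting $\delta\to0$, we find that

$$\limsup\mathcal L(\lambda)/t^2\le g_0\int v(x,u)\,dx+Cy^{1-\gamma/2-\kappa}.$$

Together with Step 1 this shows that $V<\infty$. Letting $y\to0$ proves (A.7).

*Step 4: Removing the multiplier.* For every $\lambda$ we have $M(\epsilon)\ge\{\mathcal L(\lambda)-2\epsilon\}/\lambda$. By (A.7), this implies $M(\epsilon)\to\infty$.

Randomisation makes $M$ convex, so equality holds when $-2/\lambda$ is the slope of a supporting line at $\epsilon$. That value of $\lambda$ tends to zero with $\epsilon$. Consequently

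$$M(\epsilon)\sim(Ia^2/\gamma)^{1/\gamma}\sup_{t>0}\,(g_0Vt^2-2\epsilon)\,t^{-1-2/\gamma}.$$

The supremum is attained at $t^2=2(2+\gamma)\epsilon/\{(2-\gamma)g_0V\}$, which gives (i). $\square$

### A.5. *Proof of Theorem 4.2(ii)–(vi)*

Fix $0<\delta<\frac12$. In cases (ii)–(v) we let $\epsilon\to0$ and then $\delta\to0$.

*Step 1: Upper bounds.* For $H>0$ define

$$b(k,H)=\inf_{\theta>0}\theta^{-1}\Big\{H+\sum_{j>k}\Lambda_j(\theta\nu_j)\Big\}.$$

Markov's inequality gives $Q\{|Y_k|>b(k,H)\}\le2e^{-H}$. By (A.2) and the bound $|\eta_j|\le s_\infty$,

$$b(k,H)\le\min\Big\{C(H\tau_k)^{1/2},\ s_\infty\sum_{j>k}\nu_j\Big\}, \tag{A.9}$$

$$b(k,H)\le\{1+o(1)\}(2IH\tau_k)^{1/2}\quad\text{as }k\to\infty,\ H/k\to0. \tag{A.10}$$

For $\alpha>\frac32$, use the curtailed rule with $K=\infty$ and $b_k=b\{k,(1+2\delta)L\}$. Apply Lemma 1 to each event $N=k$. Since $\sum_k\tau_k<\infty$ and $(1+2\delta)(1-\delta)>1$, we get $\mathcal E=o(\epsilon)$. Also

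$$E(N)\le r+\sum_{k\ge r}P(|S_k|\le b_k). \tag{A.11}$$

In case (iii), $\eta_j$ is $N(0,I)$ under $Q$, so $b(k,H)=(2IH\tau_k)^{1/2}$. Put $k=\lfloor yL^{1/\gamma}\rfloor$ in (A.11), and use dominated convergence with the bound $\min(1,Cy^{-\gamma/2})$. The result follows from the identity

$$\int_0^\infty P(|S|\le zy^{-\gamma/2})\,dy=z^{2/\gamma}E|S|^{-2/\gamma}. \tag{A.12}$$

The expectation is finite because $\gamma>2$.

In case (iv), put $k=\lfloor yL\rfloor$. By (A.2) and dominated convergence,

$$L^{-1}\sum_{j>k}\Lambda_j(\theta L^\alpha\nu_j/a)\to\Gamma_y(\theta)=\int_y^\infty\Lambda(\theta z^{-\alpha})\,dz. \tag{A.13}$$

Hence $\limsup L^{\alpha-1}b_k\le(1+2\delta)a\beta(y)$. By (A.9), $L^{\alpha-1}b_k$ is at most $C\min(y^{1-\alpha},y^{1/2-\alpha})$, which is integrable. The same bound holds for $\beta(y)$, and $\beta(y)>0$ because $\Gamma_y$ is even, convex and nonconstant. Now apply (A.4) and the reverse Fatou lemma in (A.11).

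In case (v), (A.9) gives
$$\sum_{r\le k\le L}b_k\le\{1+o(1)\}as_\infty\log L,\qquad\sum_{k>L}b_k=O(1).$$
Since $b_k\le C/k$, the result follows from (A.4) and (A.11).

In case (ii), take $K=\lceil e^{(1+\delta)L/2}\rceil$, $m_0=r$ and $m_{i+1}=\lceil(1+\delta)m_i\rceil$. For $m_i\le k<\min(m_{i+1},K)$ put
$$b_k=b\{m_i,\,2(1+2\delta)\log(K/m_i)\}.$$
By Lemma 1, each of the $O(L)$ blocks contributes $O(K^{-2})$ to $\mathcal E$, as does stopping at $K$. So $\mathcal E=o(\epsilon)$.

By (A.9), indices $k\le L^2$ contribute $O(L^{1/2}\log L)$ to $E(N)$. By (A.4) and (A.10), the others contribute at most

$$\{2g_0+o(1)\}(1+\delta)(1+2\delta)^{1/2}aI^{1/2}\sum_{k<K}k^{-1}\big[2\log\{(1+\delta)K/k\}\big]^{1/2}.$$

The sum is asymptotic to $\frac13(2\log K)^{3/2}$, as required.

*Step 2: Reducing the lower bounds to tail probabilities.* Consider classifiers with $\mathcal E\le\epsilon$, and let $k=k(\epsilon)\to\infty$. Put $m=\lfloor\delta k\rfloor$, $l=m+k$ and $J=\{j:j>m\}$.

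If $U\subseteq J$ omits at most $k$ indices, list its elements increasingly as $j(l+1),j(l+2),\dots$. Then $m<j(i)\le i$, so $\nu_{j(i)}\ge\nu_i$. Put

$$\widetilde Y=\sum_{i>l}\nu_i\eta_{j(i)} .$$

Kahane's contraction principle (Ledoux and Talagrand (1991), Theorem 4.4) states that multiplying independent symmetric summands by constants in $[0,1]$ at most doubles the tail probabilities of the absolute value of their sum. Thus $Q(Y_U\ge d)\ge\frac12Q(\widetilde Y>d)$ for $d>0$.

Suppose that $d=d(\epsilon)$ satisfies

$$d=O(1),\qquad d^2/\tau_k\to\infty,\qquad\epsilon=o\Big\{d^2\inf_UQ(\widetilde Y>d)\Big\}. \tag{A.14}$$

Take $b=(1-\delta)d$ in Lemma 2. Then $\Psi\ge\frac12\delta d\inf_UQ(\widetilde Y>d)$ and $t^2=\tau_m=O(\tau_k)$. Therefore

$$P(N>k)\ge P\{|S|\le(1-\delta)^2d\}-o(d). \tag{A.15}$$

To check (A.14) we use the Gärtner–Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6). It states that if $H\to\infty$ and $H^{-1}\log Ee^{H\theta R_H}\to\Gamma(\theta)$, with $\Gamma$ finite and differentiable on the real line, then
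$$\liminf H^{-1}\log\Pr(R_H>x)\ge-\inf_{z>x}\Gamma^*(z),$$
where $\Gamma^*$ is the Legendre transform. The two applications below hold along every sequence of sets $U$, and so uniformly in $U$.

First, let $H\to\infty$, and suppose that $H/l\to0$ or that $\phi$ is normal. For $R_H=\widetilde Y/(2IH\tau_l)^{1/2}$ we have $\Gamma(\theta)=\theta^2/4$, by (A.2) or by normality. Hence

$$Q\{\widetilde Y>(1-\delta)(2IH\tau_l)^{1/2}\}\ge e^{-(1-\delta)H+o(H)}. \tag{A.16}$$

Secondly, let $l/L\to y>0$. For $H=L$ and $R_H=\widetilde Y/(aL^{1-\alpha})$ we have $\Gamma=\Gamma_y$, as in (A.13). By definition of $\beta$, $\Gamma_y^*\{\beta(y)\}\le1$. Also $\Gamma_y^*(0)=0$, so convexity gives

$$Q\{\widetilde Y>(1-\delta)aL^{1-\alpha}\beta(y)\}\ge e^{-(1-\delta)L+o(L)}. \tag{A.17}$$

*Step 3: Lower bounds.* In each case we insert (A.15) into $E(N)=\int_0^\infty P(N>x)\,dx$, change variable, and apply Fatou's lemma.

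In case (ii), for $0<z<\frac12$ take
$$k=\lfloor e^{zL}\rfloor,\qquad H=(1-2z)L,\qquad d=(1-\delta)(2IH\tau_l)^{1/2}.$$
Since $d^2=e^{-2zL+o(L)}$, (A.16) implies (A.14). Hence

$$\liminf\frac{E(N)}{L^{3/2}}\ge\frac{(1-\delta)^3}{1+\delta}\,2g_0aI^{1/2}\int_0^{1/2}(1-2z)^{1/2}dz,$$

and the integral equals $\frac13$.

In case (iii), take $k=\lfloor yL^{1/\gamma}\rfloor$, $H=L$ and $d=(1-\delta)(2IL\tau_l)^{1/2}$. Then $d$ has a finite, positive limit, and (A.16) implies (A.14). By (A.12),

$$\liminf\frac{E(N)}{L^{1/\gamma}}\ge\frac{(1-\delta)^{6/\gamma}}{1+\delta}\,(2Ia^2/\gamma)^{1/\gamma}E|S|^{-2/\gamma}.$$

In case (iv), take $k=\lfloor yL\rfloor$ and $d=(1-\delta)aL^{1-\alpha}\beta\{(1+\delta)y\}$. Now (A.17) implies (A.14), and

$$\liminf\frac{E(N)}{L^{2-\alpha}}\ge\frac{(1-\delta)^3}{1+\delta}\,2g_0a\int_0^\infty\beta(y)\,dy .$$

In case (v), for $0<z<1$ take $k=\lfloor L^z\rfloor$ and $d=(1-\delta)^3as_\infty/l$. For large $j$, $Q\{\eta_j>(1-\delta)s_\infty\}$ is bounded away from zero. Consider the event that this inequality holds for all the terms of $\widetilde Y$ with $l<i\le l/\delta$, and that the remaining terms have nonnegative sum. Its probability is at least $e^{-O(k)}=e^{-o(L)}$. On this event $\widetilde Y>d$ for large $l$, because $\sum_{l<i\le l/\delta}\nu_i\sim(1-\delta)a/l$. So (A.14) holds, and

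$$\liminf\frac{E(N)}{\log L}\ge\frac{(1-\delta)^5}{1+\delta}\,2g_0as_\infty .$$

*Step 4: Part (vi).* By Lemma 1 with $b=0$, the rule $\operatorname{sgn}S_q$ has $\mathcal E\le C\tau_q$.

Conversely, suppose $N\le q$. In Lemma 2 take $k=q$, $J=\{j:j>q\}$, $\delta=\frac12$ and $b=Rt$, where $t^2=\tau_q$ and $R$ is a large constant. The variances of $Y_U/t$ are bounded below, since $\tau_{2q}\ge c\tau_q$. The central limit theorem therefore gives $\Psi\ge c_Rt$ for large $q$. The lemma yields
$$0\ge cRt-C\mathcal E/(c_Rt)-Ct/R.$$
For $R$ large enough this implies $\mathcal E\ge c\tau_q$. $\square$

### A.6. *Proof of Theorem 4.3*

Conditioning on the population and on the components after the $r$th, we see that
$$P(S_pS<0)\le P(|S|\le|Y_p|)\le CE|Y_p|=O(\tau_p^{1/2}).$$
So we may replace $S_p$ by $S$ in both parts. In (b), $\mathcal E\le P(DS<0)$ is then polynomially small, and Theorem 4.2(i) and (ii) give the result. It remains to prove (a).

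*Step 1: Density estimators.* Exponentiating (A.1) and integrating over $\theta$ gives $\phi\,e^{s^2/(2B)}\le C$. So $\phi$ and $\phi''=\phi(s^2+s')$ are bounded. The kernel estimators therefore have mean squared error $O(n^{-4/5})$, uniformly in their argument. Their errors at $Z_k$ exceed $n^{-3/10}$ with probability $O(n^{-1/5})$.

Next, $P\{\phi(W)\le z\}\le P(|W|>z^{-2/3})+2z^{1/3}\le Cz^{1/3}$, and by (A.1) the $\xi_k$ are uniformly sub-Gaussian in both populations. Hence

$$P\big[\min\{\phi(Z_k),\phi(Z_k+\nu_k)\}\le n^{-1/5}\big]\le P\{\phi(W)\le n^{-1/10}\}+P(|\xi_k|\ge\tfrac1{10}\log n)=O(n^{-1/30}).$$

Each estimated log-ratio is thus within $4n^{-1/10}$ of the true one, except with probability $O(n^{-1/30})$. By sample splitting, this remains true for each selected feature.

*Step 2: Ranking and remainders.* Since $\phi(0)>0$, Hoeffding's inequality shows that $\max_{k\le p}|\hat\nu_k-\nu_k|\le n^{-1/3}$, except with probability $O\{p\exp(-cn^{1/3})\}$. When this holds, $\hat\nu_{\hat k_j}$ and $\nu_{\hat k_j}$ are both within $2n^{-1/3}$ of $\nu_j$.

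Put $\omega=(\log n)^{3/4}$ and $\widetilde S_q=\sum_{j\le q}\xi_{\hat k_j}$. For large $n$, the shifts appearing in $S-\widetilde S_q$ then have root sum of squares at most $\tau_q^{1/2}+n^{-1/10}$. For those appearing in $\widetilde S_K-\widetilde S_q$ the corresponding bound is $\hat b_q/\omega+n^{-1/10}$. By (A.1), for any fixed set $U$ and large $n$,

$$P\Big\{|Y_U|>\omega\Big(\sum_{j\in U}\nu_j^2\Big)^{1/2}\Big\}\le2e^{-c\omega^2}.$$

Put $\Delta=n^{-1/20}$. Combining these bounds with Step 1, we find that outside an event of probability $O(Kn^{-1/30})$, and for all $q\le K$,

$$|\hat S_q-\widetilde S_q|\le\Delta,\qquad|\widetilde S_K-\widetilde S_q|\le\hat b_q+\Delta,\qquad\max(|S-\widetilde S_q|,\hat b_q)\le\omega\tau_q^{1/2}+\Delta. \tag{A.18}$$

*Step 3: Conclusion.* If (A.18) holds and $N>q\ge1$, then $|S|\le2\omega\tau_q^{1/2}+3\Delta$. Since $\alpha>\frac32$, (A.4) gives

$$E(N)\le1+C\omega\sum_q\tau_q^{1/2}+O(K\Delta+K^2n^{-1/30})=O(\omega).$$

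Finally, $D\hat S_N\ge\hat b_N$ always, because $\hat b_K=0$. So (A.18) implies $D\widetilde S_K\ge-2\Delta$. If also $DS<0$, then $|S|\le\omega\tau_K^{1/2}+3\Delta$. Therefore

$$P(DS<0)=O(\omega K^{1/2-\alpha}+\Delta+Kn^{-1/30})=O(n^{-1/100}).\qquad\square$$

## References

Andrade, D. and Okajima, Y. (2020). Adaptive covariate acquisition for minimizing total cost of classification. arXiv:2002.09162.

Blanc, G., Lange, J., and Tan, L.-Y. (2021). Query strategies for priced information, revisited. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

Chatterjee, A. and Hall, P. High dimensional classification when useful information comes from many, perhaps all features. Manuscript.

Chernoff, H. (1961). Sequential tests for the mean of a normal distribution. In *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, volume 1, pages 79–91.

Dembo, A. and Zeitouni, O. (1998). *Large deviations techniques and applications*. Springer, New York, second edition.

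Deshpande, A., Hellerstein, L., and Kletenik, D. (2014). Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

Fu, K. S. (1968). *Sequential methods in pattern recognition and machine learning*. Academic Press, New York.

Kallenberg, O. (2002). *Foundations of modern probability*. Springer, New York, second edition.

Lai, T. L. (1988). Nearly optimal sequential tests of composite hypotheses. *Ann. Statist.*, 16:856–886.

Lan, K. K. G., Simon, R., and Halperin, M. (1982). Stochastically curtailed tests in long-term clinical trials. *Sequential Anal.*, 1:207–219.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach spaces*. Springer, Berlin.

O'Donnell, R. and Servedio, R. (2007). Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 37:827–844.

Pelossof, R. and Ying, Z. (2012). Focus of attention for linear predictors. arXiv:1212.6659.

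Wald, A. (1947). *Sequential analysis*. Wiley, New York.
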